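\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sq}{\mathbb{S}}
\newcommand{\gap}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\para}[1]{\vspace*{0.5em}\par\noindent\textbf{#1.}}

\title{Optimal Rates for Federated Superquantile Minimization\\ under Partial Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the number of communication rounds needed to minimize the regularized superquantile of convex client losses when $m$ clients are sampled per round from a large population. At tail threshold $\theta$, the guarantee of Pillutla, Laguel, Malick and Harchaoui requires $T\gtrsim\kappa^{3/2}$ rounds, where $\kappa$ is the condition number, and stalls at a bias of order $1/\sqrt{\theta m}$. We give an algorithm with stateless clients whose error is $O\big(1/(\theta mT)+e^{-\Omega(T/\sqrt\kappa)}/T^2\big)$ for every $T$, and we prove a matching lower bound for span algorithms. Its weights use inner products between client updates. If the server sees only one scalar per client and one aggregated vector, the bound holds with the extra term $\log(e/\theta)/T^2$. We also remove the bias in the nonconvex case, with a linear speedup in $\theta m$.
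\end{abstract}

\section{Introduction}

In federated learning, a server trains a model by exchanging messages with clients who keep their own data~\cite{fedavg}. When these data differ widely, a model with a small average loss may still serve many clients badly. Pillutla, Laguel, Malick and Harchaoui~\cite{source} therefore proposed the $\Delta$-FL objective
\begin{equation}\label{eq:obj}
F_\theta(w)=\sq_\theta\big(F_1(w),\dots,F_n(w)\big)+\frac\lambda2\norm w^2 ,
\end{equation}
where $F_i$ is the loss of client $i$ and the superquantile $\sq_\theta$ averages the worst $\theta$-fraction of its arguments.

Only a random cohort of $m$ clients takes part in a round. The algorithm of~\cite{source} averages the updates of the worst $\theta$-fraction of the cohort. Suppose the losses are convex, $G$-Lipschitz, $L$-smooth and bounded by $B$, and let $\kappa=1+L/\lambda$. For $T\ge16\kappa^{3/2}$ rounds, the main theorem of~\cite{source} bounds the expected error, up to logarithmic factors, by
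\begin{equation}\label{eq:old}
\lambda\norm{w^{(0)}-w^\star}^2\exp\Big(-\frac{T}{16\kappa^{3/2}}\Big)+\frac{G^2}{\lambda T}+\frac{G^2\kappa^2}{\lambda T^2}+\frac{B}{\sqrt{\theta m}} .
\end{equation}
The second term does not improve with $m$. The last does not improve with $T$, because the tail of a cohort is not the tail of the population. The usual remedy is to learn the loss threshold of the tail together with the model. However, the resulting objective is not strongly convex in the threshold, and the standard rate for it is only $1/\sqrt T$.

We show that the bias can be removed while keeping a $1/T$ rate, and we find the optimal dependence on all the parameters.

\subsection{Contributions}

\para{Optimization Algorithm}
We present \emph{Anchored $\Delta$-FL}, which restarts the threshold from time to time at an empirical quantile, the anchor. The anchor may be far from the true quantile in value. It is nevertheless an exact quantile for a nearby tail threshold, and strong convexity makes the cost of this discrepancy quadratic.

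The algorithm has two reweighting rules. The \emph{loss rule} uses the same communication as the algorithm analyzed in~\cite{source}: one scalar per client and one weighted sum of vectors. The \emph{Gram rule} also uses the inner products between the updates of the cohort. We set $\chi=1$ for the loss rule and $\chi=0$ for the Gram rule.

\para{Convergence Analysis}
With at most $\tau$ local gradient steps per round, the error after any number $T$ of rounds is at most an absolute constant times
\[
\frac{G^2}{\lambda}\left(\frac1{\theta mT}+\frac{e^{-T/(128\sqrt\kappa)}}{T\min\{T,\tau\}}+\chi\,\frac{\log(e/\theta)}{T^2}\right).
\]
Compared with~\eqref{eq:old}, the bias and the constant $B$ are gone, the $1/T$ term is divided by $\theta m$, and $\kappa^{3/2}$ becomes $\sqrt\kappa$. Local steps now reduce the bound. We assume nothing about the distribution of the losses near the quantile. In the nonconvex case, we replace the rate $1/\sqrt T$ for a surrogate of $F_\theta$ by the rate $1/\sqrt{\theta mT}$ for $F_\theta$ itself.

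\para{Lower Bounds}
For large populations, no span algorithm improves on the Gram rule, even with unlimited local computation. For $\theta m\ge1$ and $L\ge\lambda$, the number of rounds needed for error $\eps\le G^2/\lambda$ is thus
\begin{equation}\label{eq:complexity}
\Theta\left(\frac{G^2}{\lambda\theta m\eps}+\sqrt\kappa\,\log\Big(1+\frac{G}{\sqrt{L\eps}}\Big)\right).
\end{equation}
We also show that reweighting by losses alone cannot converge linearly, even under full participation.

\subsection{Outline}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:algo} describes the algorithm, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their limits. Complete proofs are in the appendix.

\para{Notation}
Norms are Euclidean unless marked otherwise, $\Pi_X$ is the projection onto $X$, and $u_+=\max\{u,0\}$. We write $a\lesssim b$ if $a\le Cb$, where $C$ always denotes an absolute constant.

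\section{Related Work}\label{sec:related}

The superquantile is also called the conditional value at risk~\cite{ru}. Levy et al.~\cite{levy} bound its minibatch bias and reduce it with multilevel Monte Carlo, obtaining a near-optimal $\tilde O(1/(\theta\eps^2))$ sample complexity for convex losses. The strongly convex minibatch analysis of~\cite{mehta} retains a bias. Tamar et al.~\cite{tamar} bound the bias of minibatch gradients under regularity assumptions on the loss distribution. Methods that learn the threshold jointly with the model obtain $1/\sqrt T$ rates~\cite{soma,meng}, or faster ones under an additional Polyak--\L{}ojasiewicz condition~\cite{kalogerias}. Variance-reduced methods~\cite{prospect,sorel} converge quickly, but they pass over or store information on all $n$ losses.

In the distributed setting, the fastest rates that we know of need full participation. Lan and Zhang~\cite{lanzhang} obtain the optimal $O(\sqrt\kappa\log(1/\eps))$ rounds when the server sees every gradient. \textsc{Scaff-PD}~\cite{scaffpd} obtains a squared distance of $O(1/T^2)$ with aggregated updates, and Guo and Yang~\cite{guoyang} treat nonconvex losses. With partial participation, the recent \textsc{FedeRage}~\cite{federage} has a $1/\sqrt T$ rate for convex losses, under more general sampling than ours. We know of no earlier bound for~\eqref{eq:obj} with sampled clients that is independent of $n$ and decays as $1/T$ without further assumptions.

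Several of our tools are borrowed. The accelerated iteration is that of Lan~\cite{lan}, restarted as in~\cite{ghadimi}, with smoothing as in~\cite{nesterov,levy,source}. The Gram rule is a minibatch prox-linear step, related to those of~\cite{lanzhang,meng}. Analyzing such steps by stability is due to Wang et al.~\cite{wws} and to Deng and Gao~\cite{denggao}, who also accelerate them. The local steps use a standard primal--dual averaging scheme~\cite{bach} to build an inexact oracle in the sense of~\cite{dgn}. The nonconvex reduction follows~\cite{davisgrimmer}. Our second lower bound adapts the chain of Arjevani and Shamir~\cite{arjevani}, and the exponent in the third corresponds to the $\eps^{-2/3}$ complexity of matrix games~\cite{kornowski,karmarkar}. What we add is the anchoring argument, together with a threshold shift and a weighted stability bound that give the right dependence on $\theta$.

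\section{Problem Setup}\label{sec:setup}

\subsection{Federated Learning Setup}
In each round, a cohort $S$ is drawn uniformly from the $m$-element subsets of $[n]$, independently of the past. The server broadcasts a model. Each client in $S$ evaluates its loss and gradient at up to $\tau\ge1$ points. The server then chooses weights and receives one weighted sum of client vectors, which can be computed by secure aggregation. Clients keep no state between rounds.

\subsection{The Superquantile}
Let $a\in\R^n$, and let $Q_\alpha(a)$ be the $(1-\alpha)$-quantile of the uniform distribution on its entries. For $\theta\in(0,1]$, we use the standard identities~\cite{ru,source}
\begin{equation}\label{eq:sq}
\sq_\theta(a)=\frac1\theta\int_0^\theta Q_\alpha(a)\,d\alpha
=\min_{\eta\in\R}\Big\{\eta+\frac1{\theta n}\sum_{i=1}^n(a_i-\eta)_+\Big\}
=\max_{\pi\in\mathcal P_\theta}\inp\pi a ,
\end{equation}
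where $\mathcal P_\theta$ is the set of probability vectors with entries at most $1/(\theta n)$. We call $\eta$ the \emph{loss threshold}.

\section{Handling Partial Participation with Anchored $\Delta$-FL}\label{sec:algo}

\subsection{A Strongly Convex Template}
Both the convex and the nonconvex case reduce to the problem
\begin{equation}\label{eq:template}
\min_{w\in W}\ f(w):=\sq_\theta\big(f_1(w),\dots,f_n(w)\big).
\end{equation}
Here $W$ is a closed ball, and each $f_i$ is $\mu$-strongly convex and $\kappa\mu$-smooth with $\norm{\nabla f_i}\le H$ on $W$. Let $w^\star$ be the minimizer and let $\gap(w)=f(w)-f(w^\star)$. By~\eqref{eq:sq}, $f$ is $\mu$-strongly convex and has a subgradient of norm at most $H$ at each point of $W$. Hence
\begin{equation}\label{eq:growth}
\frac\mu2\norm{w-w^\star}^2\le\gap(w)\le\frac{H^2}{2\mu}\qquad(w\in W).
\end{equation}

\subsection{Federated Optimization in Epochs}
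Algorithm~\ref{alg} describes one epoch of length $K$, which takes $2K$ rounds. It works with pairs $x=(w,s)\in X:=W\times\R$. The coordinate $s$ encodes the loss threshold $q+4Hs$, where $q$ is the anchor. The parameters are
\begin{equation}\label{eq:params}
\gamma=\frac{128}{\mu K(K+1)},\qquad b=\frac1{16\gamma},\qquad \nu=20\chi\gamma H^2 .
\end{equation}
An epoch is \emph{long} if $K\ge32\sqrt\kappa$, and then we set $\eps_0=\eps_1=0$. Otherwise it is \emph{short}, and we set $\eps_0=H^2/(2b)$ and $\eps_1=16H^2/(b\tau)$.

\begin{algorithm}[t]
\caption{One Epoch of Anchored $\Delta$-FL}\label{alg}
\begin{algorithmic}[1]
\Require Starting point $w_0\in W$, length $K$
\State Collect the losses $f_i(w_0)$ of $K$ cohorts, and let $q$ be the $\lceil\theta mK\rceil$-th largest of these $mK$ numbers
\State $x_0=z_0=(w_0,0)$
\For{$t=1,\dots,K$}
\State $\alpha=2/(t+1)$, \ $\gamma_t=t\gamma$, \ $h=\alpha\gamma_t$, \ $y=(y^w,y^s)=(1-\alpha)x_{t-1}+\alpha z_{t-1}$
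\State Sample a cohort $S$ and broadcast $y^w$; each $i\in S$ builds an affine model $\ell_i$
\State Choose weights $p_i\in[0,1/\theta]$ by the loss rule or the Gram rule, and set $P=\frac1m\sum_{i\in S}p_i$
\State $g=\big(\frac1m\sum_{i\in S}p_i\nabla\ell_i,\ 4H(1-P)\big)$
\State $z_t=\Pi_X(z_{t-1}-\gamma_tg)$, \ $\tilde x=(\tilde w,\tilde s)=(1-\alpha)x_{t-1}+\alpha z_t$
\State $c=b\norm{\tilde w-y^w}^2+\eps_1+\chi\,(H\norm{\tilde w-y^w}-\nu)_+$
\State $x_t=(w_t,s_t)=\big(\tilde w,\ \tilde s+c/(4H)\big)$
\EndFor
\State \Return $w_K$
\end{algorithmic}
\end{algorithm}

Let $X_t=(1-\alpha)x_{t-1}+\alpha X$. Then $y\in X_t$, $h\le2\gamma$ and $\tilde x=\Pi_{X_t}(y-hg)$. The last step of each iteration raises the loss threshold by $c$. This absorbs the error of the affine models at a price of $c$ rather than $c/\theta$.

\para{Local Updates}
In a long epoch, $\ell_i$ is the tangent of $f_i$ at $y^w$. In a short epoch, client $i$ sets $v_0=y^w$ and computes, for $k=1,\dots,\tau$,
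\[
M_k(w)=\frac{2}{k(k+1)}\sum_{j=1}^kj\big(f_i(v_{j-1})+\inp{\nabla f_i(v_{j-1})}{w-v_{j-1}}\big),\qquad v_k=\Pi_W\big(y^w-\nabla M_k/b\big).
\]
Its model is then $\ell_i(w)=M_\tau(v_\tau)+\frac b2\norm{v_\tau-y^w}^2+b\inp{y^w-v_\tau}{w-y^w}$. In both cases we write
\[
u_i(w,s)=\ell_i(w)-q-4Hs .
\]

\para{Reweighting by the Loss Rule ($\chi=1$)}
Let $\varphi(u)=\int_{-\infty}^u\min\{1/\theta,e^{v/\nu}\}\,dv$. The server solves
\begin{equation}\label{eq:lossrule}
s=y^s+4hH\Big(\frac1m\sum_{i\in S}\varphi'\big(u_i(y^w,s)\big)-1\Big).
\end{equation}
The right side is continuous and nonincreasing in $s$, so there is a unique solution. With this $s$, the server sets $\bar u_i=u_i(y^w,s)$ and $p_i=\varphi'(\bar u_i)$. It follows that $\tilde s=s$. The rule needs only the scalars $\ell_i(y^w)$.

\para{Reweighting by the Gram Rule ($\chi=0$)}
Let $\varphi(u)=u_+/\theta$, and let $\hat x$ solve
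\begin{equation}\label{eq:gramrule}
\min_{x=(w,s)\in X_t}\ 4Hs+\frac1m\sum_{i\in S}\varphi\big(u_i(x)\big)+\frac1{2h}\norm{x-y}^2 .
\end{equation}
Put $\bar u_i=u_i(\hat x)$. The optimality condition gives $p_i\in\partial\varphi(\bar u_i)$ such that $\hat x=\Pi_{X_t}(y-hg)$. These are the weights, so $\tilde x=\hat x$. By rotation invariance, they can be computed from the scalars $\ell_i(y^w)$ and the Gram matrix of $m+1$ vectors: the slopes $\nabla\ell_i$, and the $w$-part of $z_{t-1}$ minus the center of $W$.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Convergence Analysis}

\para{Assumptions}
Throughout, each $F_i:\R^d\to\R$ is $G$-Lipschitz and $L$-smooth, and $\theta m\ge1$. When $\theta m<1$, the bias in~\eqref{eq:old} already exceeds the range $B$ of the losses. We do not assume that the losses are bounded.

\para{Removing the Bias}
Both convergence theorems follow from a contraction over one epoch.

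\begin{proposition}\label{prop:epoch}
For problem~\eqref{eq:template} and every $K\ge1$, Algorithm~\ref{alg} satisfies
\[
\E\,\gap(w_K)\le\frac18\gap(w_0)+\frac{CH^2}\mu\Big(\mathrm{err}_1(K)+\mathbb I(K<32\sqrt\kappa)\,\mathrm{err}_2(K)\Big),
\]
where
\[
\mathrm{err}_1(K)=\frac1{\theta mK}+\chi\frac{\log(e/\theta)}{K^2},\qquad \mathrm{err}_2(K)=\frac1{K\min\{K,\tau\}} .
\]
If $m=n$, the term $1/(\theta mK)$ can be dropped.
\end{proposition}

\begin{proof}[Proof Sketch]
The anchor is an exact population quantile at $w_0$ for a tail threshold $(1+\delta)\theta$, where $\delta^2$ is of order $1/(\theta mK)$. For this tail threshold, an optimal loss threshold at $w^\star$ lies within $H\norm{w_0-w^\star}$ of the anchor. The initial distance in both variables is therefore controlled by $\gap(w_0)$, which is all that a restart needs. Changing the tail threshold perturbs the objective by a $|\delta|H$-Lipschitz function, and by~\eqref{eq:growth} this costs only $\delta^2H^2/\mu$. The full proof is in Appendix~\ref{app:epoch}.
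\end{proof}

\para{Convergence: Nonconvex Case}
Let $\lambda=0$. We measure stationarity with the Moreau envelope
\[
\Phi_\theta(w)=\min_z\big\{F_\theta(z)+L\norm{z-w}^2\big\}.
\]
Since $F_\theta$ is $L$-weakly convex, the minimizer $z(w)$ is unique and $\nabla\Phi_\theta(w)=2L(w-z(w))\in\partial F_\theta(z(w))$~\cite{dp}. The corresponding theorem of~\cite{source} has leading term $\sqrt{\Delta LG^2/T}$, and it concerns the envelope of the expected cohort superquantile instead of $F_\theta$.

\begin{theorem}\label{thm:ncvx}
Let $\Delta>0$ satisfy $F_\theta(w^{(0)})-\inf F_\theta\le\Delta$. For every $T\ge1$, the schedule of Appendix~\ref{app:ncvx} uses at most $T$ rounds with $\tau=1$ and returns $\hat w$ with
\[
\E\norm{\nabla\Phi_\theta(\hat w)}^2\lesssim\sqrt{\frac{\Delta LG^2}{\theta mT}}+\chi\left(\frac{\Delta LG\sqrt{\log(e/\theta)}}{T}\right)^{2/3}+\frac{\Delta L}T .
\]
\end{theorem}

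\para{Convergence: Convex Case}
Our main result uses epochs of doubling length, with a plateau at a length of order $\sqrt\kappa$.

\begin{theorem}\label{thm:cvx}
Let each $F_i$ be convex, let $\lambda>0$, and put $\kappa=1+L/\lambda$. For all $T,\tau\ge1$, the schedule of Appendix~\ref{app:cvx} uses at most $T$ rounds and returns $\hat w$ with
\[
\E F_\theta(\hat w)-\min F_\theta\lesssim\frac{G^2}{\lambda}\left(\frac1{\theta mT}+\frac{e^{-T/(128\sqrt\kappa)}}{T\min\{T,\tau\}}+\chi\,\frac{\log(e/\theta)}{T^2}\right).
\]
If $m=n$, the first term can be dropped.
\end{theorem}

\begin{remark}[About the Rate]\label{rem:rate}
Even for $\tau=1$, the middle term is $O(\sqrt\kappa/T^2)$. Also $\log(e/\theta)\le\log(em)$, and~\eqref{eq:old} hides a factor $\log m$. So the loss rule improves on~\eqref{eq:old} with the same communication and any number of local steps. If $\tau\ge\min\{T,\sqrt\kappa\}$, the middle term is $O(e^{-T/(256\sqrt\kappa)}/T^2)$. Both rules then reach the rate $G^2/(\lambda\theta mT)$ once $T\ge\theta m\log(e/\theta)$, however large $\kappa$ is.
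\end{remark}

\subsection{Lower Bounds}

We consider two classes of algorithms, both started at the origin.

In a \emph{span algorithm}, a client evaluates its loss only at points in the span of two sets of vectors: the gradients computed by anyone in earlier rounds, and those it has itself computed in the current round. The output lies in the span of all computed gradients. Local computation, client state and message sizes are unrestricted. Both of our rules give span algorithms, as does $\Delta$-FL.

An algorithm is \emph{loss-based} if it behaves as follows on affine losses. Let $V_t$ be the span of its first $t$ aggregated vectors. The aggregate of round $t$ lies in $\sum_{i\in S}c_i\nabla F_i+V_{t-1}$, where $c_i=c_j$ whenever $F_i=F_j$ on $V_{t-1}$ and $\norm{\nabla F_i}=\norm{\nabla F_j}$. The output lies in $V_T$. This class contains the loss rule and the smoothed $\Delta$-FL algorithm behind~\eqref{eq:old}.

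\begin{theorem}\label{thm:lower}
Fix $G,L,\lambda>0$, $T\ge1$ and $\theta m\ge1$. In each case below, for each $T$-round algorithm of the stated class, there are convex, $G$-Lipschitz, $L$-smooth losses for which $\E F_\theta(\hat w)-\min F_\theta$ is at least the stated amount.
\begin{enumerate}[label=(\alph*)]
\item Arbitrary algorithms, if $n\ge2mT$: \ $\dfrac{G^2}{144\,\lambda\theta mT}$, in dimension $1$.
\item Span algorithms, if $n$ is even and $L\ge\lambda$: \ $\dfrac{G^2}{2e^8\lambda T^2}\,e^{-12T/\sqrt\kappa}$, in dimension $2T$.
\item Loss-based algorithms, if $\theta\le\frac12$ and $m=n$ is a multiple of $2(T+1)$: \ $\dfrac{G^2}{4\lambda(T+1)^3}$, with affine losses in dimension $T+1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By Remark~\ref{rem:rate}, parts (a) and (b) match the Gram rule up to absolute constants, one of them in the exponent. Solving the bounds for $T$ gives~\eqref{eq:complexity}, in the worst case over $n$ and $d$. Part (c) separates the two rules, since the Gram rule converges linearly on the same instances.

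\section{Discussion}\label{sec:discussion}

\para{The Bias of $\Delta$-FL}
A sharper analysis of the original algorithm could not remove its bias. Let $\theta n$ clients have the loss $G^2/\lambda+Gw$ on $\R$, and let the others have loss $0$. Let $Z$ count the clients of the first kind in a cohort, and put $\varrho=\E\min\{1,Z/(\theta m)\}$. The expected cohort objective, which $\Delta$-FL targets, is minimized at $-\varrho G/\lambda$. The error there is $(1-\varrho)^2G^2/(2\lambda)$, which is positive whenever $\theta<1$ and $m<n$.

\para{Scope of the Optimality}
Theorem~\ref{thm:lower}(a) concerns populations too large to be exhausted during training. When $mT\gg n$, variance reduction can do better. With enough local steps, the loss rule matches the lower bounds up to the factor $\log(e/\theta)$ when $T\le\sqrt\kappa$ or $T\ge\theta m$. Between these ranges we do not know the best loss-based rate. Under full participation, our results place it between $T^{-3}$ and $T^{-2}$. We do not claim that Theorem~\ref{thm:ncvx} is optimal.

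\para{Privacy}
Like the convergence theorems of~\cite{source}, ours assume exact reweighting and do not cover the noise added for differential privacy. The Gram rule is immediate when the server sees individual updates. Otherwise it needs a secure computation of inner products, which costs more than a secure sum.

\section{Conclusion}
Partial participation need not bias superquantile training. Anchoring the loss threshold gives the rate $G^2/(\lambda\theta mT)$, as if the $\theta mT$ sampled tail clients had been identified in advance, together with an optimal dependence on the condition number. We have not optimized the constants or tested the method numerically.

\appendix

\section{Convergence Analysis}

We first derive the two theorems from Proposition~\ref{prop:epoch}. We then prove the proposition using the lemmas of Appendix~\ref{app:lemmas}.

\subsection{Convergence Analysis: Nonconvex Case}\label{app:ncvx}

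\para{Schedule}
Let
\[
K=\left\lceil\max\left\{56,\ \Big(\frac{G^2T}{\theta m\Delta L}\Big)^{1/2},\ \Big(\frac{\chi G^2T\log(e/\theta)}{\Delta L}\Big)^{1/3}\right\}\right\rceil,\qquad J=\Big\lfloor\frac T{2K}\Big\rfloor .
\]
If $J=0$, return $w^{(0)}$. Otherwise, for $j=0,\dots,J-1$, obtain $w^{(j+1)}$ by one epoch of length $K$ from $w^{(j)}$. This epoch uses $f_i=F_i+L\norm{\cdot-w^{(j)}}^2$ and the ball $W$ of radius $G/(2L)$ around $w^{(j)}$. Return a uniform sample from $w^{(0)},\dots,w^{(J-1)}$.

\begin{proof}[Proof of Theorem~\ref{thm:ncvx}]
Each subproblem fits~\eqref{eq:template} with $\mu=L$, $\kappa=3$ and $H=2G$. Its epoch is long because $56>32\sqrt3$. Its minimizer is $z(w^{(j)})$, which lies in $W$ because $F_\theta$ is $G$-Lipschitz. Its initial error is $\gap_j=F_\theta(w^{(j)})-\Phi_\theta(w^{(j)})$, and~\eqref{eq:growth} gives $\norm{\nabla\Phi_\theta(w^{(j)})}^2\le8L\gap_j$.

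Since $F_\theta\le f$, Proposition~\ref{prop:epoch} yields
\[
\E F_\theta(w^{(j+1)})\le\E F_\theta(w^{(j)})-\frac78\E\gap_j+\frac{4CG^2}L\,\mathrm{err}_1(K).
\]
The choice of $K$ ensures $G^2\mathrm{err}_1(K)\le2\Delta LK/T$. If $J\ge1$, then $J\ge T/(4K)$, and summing over $j$ gives $\E\norm{\nabla\Phi_\theta(\hat w)}^2\lesssim\Delta LK/T$. If $J=0$, the same holds because $8L\gap_0\le8L\Delta\le16\Delta LK/T$. Substituting $K$ finishes the proof.
\end{proof}

\subsection{Convergence Analysis: Strongly Convex Case}\label{app:cvx}

\para{Schedule}
Take $f_i=F_i+\frac\lambda2\norm\cdot^2$ and $W=\{w:\norm w\le G/\lambda\}$. This ball contains the minimizer of $F_\theta$, and~\eqref{eq:template} holds with $\mu=\lambda$ and $H=2G$. If $T<8$, return $0$.

Otherwise, let $J$ be the largest integer with $2^J\le T/8$, and let $K_0$ be the least power of two with $K_0\ge32\sqrt\kappa$. Starting from $0$, run successive epochs of lengths $1,2,4,\dots,2^J$. If $K_0\le2^J$, insert $r=\lfloor T/(4K_0)\rfloor$ further epochs of length $K_0$ after the first one of that length. If $K_0>2^J$, put $r=0$. The doubling epochs and the inserted epochs each take at most $T/2$ rounds in total.

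\begin{proof}[Proof of Theorem~\ref{thm:cvx}]
For $T<8$ the claim follows from~\eqref{eq:growth}. For $T\ge8$, unroll Proposition~\ref{prop:epoch}. The error of an epoch that has $k$ successors receives the weight $8^{-k}$. Thus the epochs of length $2^j$ have total weight at most $\frac87\,8^{-(J-j)}$, and a short epoch of length $2^j$ has weight $8^{-(J-j)-r}$. By~\eqref{eq:growth}, the initial error is at most $(H^2/\lambda)\,\mathrm{err}_2(1)$, so we can merge it with the error of the first epoch, which is short.

For $l=1,2$, the function $K^2\mathrm{err}_l(K)$ is nondecreasing. As $2^J>T/16$, this gives $\mathrm{err}_l(2^j)\le256\cdot4^{J-j}\mathrm{err}_l(T)$. Summing the geometric series,
\[
\E\,\gap(\hat w)\lesssim\frac{G^2}\lambda\big(\mathrm{err}_1(T)+8^{-r}\mathrm{err}_2(T)\big).
\]
Finally, $K_0<64\sqrt\kappa$. If $K_0\le2^J$, then $r\ge T/(256\sqrt\kappa)-1$. If $K_0>2^J$, then $T<8K_0<512\sqrt\kappa$. In both cases $r\ge T/(256\sqrt\kappa)-2$, so $8^{-r}\le64e^{-T/(128\sqrt\kappa)}$.
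\end{proof}

\subsection{Analysis of One Epoch}\label{app:epoch}

\para{Notation}
Let $a(w)=(f_1(w),\dots,f_n(w))$, so that $\norm{a(w)-a(w')}_\infty\le H\norm{w-w'}$ on $W$. Let $\theta_-$ and $\theta_+$ be the fractions of all $n$ clients with $f_i(w_0)>q$ and with $f_i(w_0)\ge q$. Define $\delta$ so that $(1+\delta)\theta$ is the point of $[\theta_-,\theta_+]$ closest to $\theta$. Then $(1+\delta)\theta\in(0,1]$.

With the functions $\bar f_i$ of Lemma~\ref{lem:local}, define on $X$
\[
R(w,s)=4Hs+\frac1n\sum_{i=1}^n\varphi\big(\bar f_i(w)-q-4Hs\big).
\]
Under either rule, $\varphi$ is convex, nondecreasing and $(1/\theta)$-Lipschitz, and
\begin{equation}\label{eq:phi}
\frac1\theta\big(u-\nu\log(1/\theta)\big)_+\le\varphi(u)\le\frac{u_+}\theta+\nu .
\end{equation}
In iteration $t$, let $\E_t$ be the expectation over the cohort given the past, and define
\[
\Lambda(x)=4Hs+\frac1m\sum_{i\in S}\Big(\varphi(\bar u_i)+p_i\big(u_i(x)-\bar u_i\big)\Big).
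\]
This function is affine with gradient $g$. Since $p_i\in\partial\varphi(\bar u_i)$ and $\ell_i\le\bar f_i$, its $i$-th summand is at most $\varphi(\bar f_i(w)-q-4Hs)$. Therefore
\begin{equation}\label{eq:minorant}
\E_t\Lambda(x)\le R(x)\quad\text{for every $x\in X$ determined by the past.}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:epoch}]
In the first three steps we condition on the anchor and suppose that $|\delta|\le1$.

\para{1. Choosing a comparison point}
For $a\in\R^n$, let
\[
U(a,\eta)=(1+\delta)\eta+\frac1{\theta n}\sum_{i=1}^n(a_i-\eta)_+,\qquad \mathbb M(a)=\min_\eta U(a,\eta).
\]
By~\eqref{eq:sq}, $\mathbb M(a)=(1+\delta)\,\sq_{(1+\delta)\theta}(a)$, and so
\[
\mathbb M(a)-\sq_\theta(a)=\frac1\theta\int_\theta^{(1+\delta)\theta}Q_\alpha(a)\,d\alpha .
\]
Quantiles are $1$-Lipschitz for $\norm\cdot_\infty$, so this difference is $|\delta|$-Lipschitz. Young's inequality and~\eqref{eq:growth} now give, for $w\in W$,
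\begin{equation}\label{eq:tilt}
\mathbb M(a(w))-\mathbb M(a(w^\star))\ge\gap(w)-|\delta|H\norm{w-w^\star}\ge\frac12\gap(w)-\frac{\delta^2H^2}\mu .
\end{equation}

Let $\rho=H\norm{w_0-w^\star}$. The fraction of clients with $f_i(w^\star)>q+\rho$ is at most $\theta_-\le(1+\delta)\theta$. The fraction with $f_i(w^\star)\ge q-\rho$ is at least $\theta_+\ge(1+\delta)\theta$. Hence the convex function $U(a(w^\star),\cdot)$ has a nonnegative right derivative at $q+\rho$ and a nonpositive left derivative at $q-\rho$. It thus has a minimizer $\eta^\star$ with $|\eta^\star-q|\le\rho$. Set $x^\star=(w^\star,(\eta^\star-q)/(4H))$. Then
\begin{equation}\label{eq:init}
\frac12\norm{z_0-x^\star}^2\le\norm{w_0-w^\star}^2\le\frac2\mu\gap(w_0).
\end{equation}

\para{2. Relating $R$ to the original objective}
Let $R_\delta(x)=R(x)+4\delta Hs$. Recall that $f_i-\eps_0\le\bar f_i\le f_i$. Using~\eqref{eq:phi} with $\eta=q+4Hs+\nu\log(1/\theta)+\eps_0$, and $1+\delta\le2$, we get
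\begin{align*}
R_\delta(w,s)&\ge U(a(w),\eta)-(1+\delta)q-2\nu\log(1/\theta)-2\eps_0,\\
R_\delta(x^\star)&\le\mathbb M(a(w^\star))-(1+\delta)q+\nu .
\end{align*}
Put $\zeta=\delta^2H^2/\mu+2\nu\log(e/\theta)+2\eps_0$. With~\eqref{eq:tilt}, these bounds show that
\begin{equation}\label{eq:V}
V(x):=R_\delta(x)-R_\delta(x^\star)+\zeta\ \ge\ \frac12\gap(w)\ \ge\ 0\qquad\text{for all }x=(w,s)\in X .
\end{equation}

\para{3. One-step update and telescoping}
Let $\Lambda_\delta(x)=\Lambda(x)+4\delta Hs$. Since $c\ge0$ and $\delta\le1$, we have $R_\delta(x_t)\le R(x_t)+c+4\delta H\tilde s$. Apply Lemma~\ref{lem:step}, and use that $\Lambda_\delta$ is affine and $\tilde x-y=\alpha(z_t-z_{t-1})$. With $\xi$ as in that lemma,
\[
\E_tR_\delta(x_t)\le\E_t\Big[(1-\alpha)\Lambda_\delta(x_{t-1})+\alpha\Big(\Lambda_\delta(z_t)+\frac{\norm{z_t-z_{t-1}}^2}{2\gamma_t}\Big)\Big]+\xi .
\]
The point $z_t$ minimizes the strongly convex function $\Lambda+\norm{\cdot-z_{t-1}}^2/(2\gamma_t)$ over $X$. Hence
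\[
\Lambda_\delta(z_t)+\frac{\norm{z_t-z_{t-1}}^2}{2\gamma_t}\le\Lambda_\delta(x^\star)+4|\delta|H\norm{z_t-x^\star}+\frac{\norm{z_{t-1}-x^\star}^2-\norm{z_t-x^\star}^2}{2\gamma_t}.
\]
Let $A_t=\gamma t(t+1)/2$. Then $\alpha A_t=\gamma_t$, $(1-\alpha)A_t=A_{t-1}$, and $A:=A_K=\sum_{t\le K}\gamma_t=64/\mu$. Define
\[
\Psi_t=\E\Big[A_tV(x_t)+\frac12\norm{z_t-x^\star}^2\Big].
\]
By~\eqref{eq:V}, $\E\norm{z_t-x^\star}\le\sqrt{2\Psi_t}$. Combine the two inequalities above, apply~\eqref{eq:minorant} at $x_{t-1}$ and $x^\star$, and multiply by $A_t$. This gives
\[
\Psi_t\le\Psi_{t-1}+A_t\xi+\gamma_t\zeta+4\gamma_t|\delta|H\sqrt{2\Psi_t}.
\]
So $\bar\Psi=\max_{0\le t\le K}\Psi_t$ satisfies $\bar\Psi\le\Psi_0+A(K\xi+\zeta)+4A|\delta|H\sqrt{2\bar\Psi}$. The last term is at most $\bar\Psi/2+16A^2\delta^2H^2$. By~\eqref{eq:V} and~\eqref{eq:init},
\[
\E\,\gap(w_K)\le\frac{2\bar\Psi}A\le\frac18\gap(w_0)+4K\xi+4\zeta+64A\delta^2H^2 .
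\]

\para{4. Averaging over the anchor}
If $|\delta|>1$, we use $\gap(w_K)\le H^2/(2\mu)$ instead. Unconditionally, then,
\[
\E\,\gap(w_K)-\frac18\gap(w_0)\lesssim\frac{H^2}\mu\E\min\{\delta^2,1\}+\frac{K\gamma H^2}{\theta m}+\nu\log(e/\theta)+K\eps_1+\eps_0 .
\]
Lemma~\ref{lem:anchor} and~\eqref{eq:params} give the claim. If $m=n$, the first two terms are absent by Lemmas~\ref{lem:anchor} and~\ref{lem:step}.
\end{proof}

\subsection{Intermediate Results}\label{app:lemmas}

\begin{lemma}[Rank Error of the Anchor]\label{lem:anchor}
We have $\E\min\{\delta^2,1\}\le8/(\theta mK)$. If $m=n$, then $\delta=0$.
\end{lemma}

\begin{proof}
Let $k=\theta mK$. At most $k$ of the collected losses exceed $q$, and at least $k$ of them are $\ge q$. For $m=n$ this says that $\theta\in[\theta_-,\theta_+]$, so $\delta=0$.

For a fixed set of clients, let $Z$ count the collected losses that come from it, and let $\bar Z=\E Z$. By~\cite[Theorem 4]{hoeffding}, the moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement. The cohorts are independent, so the binomial Chernoff bounds apply to $Z$. They bound $\Pr(Z\le k)$ when $\bar Z>k$, and $\Pr(Z\ge k)$ when $\bar Z<k$, by
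\[
\exp\Big(-\frac{(\bar Z-k)^2}{2\max\{\bar Z,k\}}\Big).
\]

Fix $v\in(0,1]$. The upper level sets of $i\mapsto f_i(w_0)$ are nested. If $\delta>v$, then $\{i:f_i(w_0)>q\}$ contains the smallest level set with more than $(1+v)\theta n$ clients. This fixed set has $\bar Z>(1+v)k$ and $Z\le k$. If $\delta<-v$, then $\{i:f_i(w_0)\ge q\}$ is contained in the largest level set with fewer than $(1-v)\theta n$ clients. This fixed set has $\bar Z<(1-v)k$ and $Z\ge k$. Thus $\Pr(|\delta|>v)\le2e^{-v^2k/4}$. Integrating against $2v\,dv$ over $(0,1]$ gives at most $8/k$.
\end{proof}

\begin{lemma}[Local Models]\label{lem:local}
There are functions $\bar f_i$, fixed throughout the epoch, such that for all $y^w,w\in W$,
\[
f_i(w)-\eps_0\le\bar f_i(w)\le f_i(w),\qquad \ell_i(w)\le\bar f_i(w)\le\ell_i(w)+b\norm{w-y^w}^2+\eps_1,\qquad\norm{\nabla\ell_i}\le H .
\]
\end{lemma}

\begin{proof}
In a long epoch we have $b\ge\mu K^2/2048\ge\kappa\mu/2$, so $\bar f_i=f_i$ works.

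In a short epoch, take the Moreau envelope $\bar f_i(w)=\min_{v\in W}\{f_i(v)+\frac b2\norm{v-w}^2\}$, which is convex and $b$-smooth on $\R^d$. The first claim holds because $f_i$ is $H$-Lipschitz on $W$. Also $b\norm{v_k-y^w}\le\norm{\nabla M_k}\le H$ for each $k\ge1$, which gives the third claim.

For the second claim, let $N_k=M_k+\frac b2\norm{\cdot-y^w}^2$. Its minimizer over $W$ is $v_k$. Since $M_k\le f_i$, we have $r_k:=\bar f_i(y^w)-N_k(v_k)\ge0$. With $\beta=2/(k+1)$, write $N_k=(1-\beta)N_{k-1}+\beta N$, where $N$ is the tangent of $f_i$ at $v_{k-1}$ plus the same quadratic. For $k=1$ the first term is absent. We have $N(v_{k-1})\ge\bar f_i(y^w)$ and $\norm{\nabla N(v_{k-1})}\le2H$. Strong convexity gives, with $D=\norm{v_k-v_{k-1}}$,
\[
r_k\le(1-\beta)r_{k-1}+2\beta HD-\frac b2D^2\le(1-\beta)r_{k-1}+\frac{2\beta^2H^2}b .
\]
Multiplying by $k(k+1)$ and summing yields $r_\tau\le8H^2/(b(\tau+1))\le\eps_1/2$.

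The model $\ell_i$ is the tangent at $y^w$ of the convex function $w\mapsto\min_{v\in W}\{M_\tau(v)+\frac b2\norm{v-w}^2\}$, which lies below $\bar f_i$. Hence $\bar f_i-\ell_i$ is nonnegative and $b$-smooth on $\R^d$, and equals $r_\tau$ at $y^w$. Its gradient at $y^w$ therefore has norm at most $\sqrt{2br_\tau}$. By smoothness and Young's inequality, $\bar f_i(w)-\ell_i(w)\le2r_\tau+b\norm{w-y^w}^2$.
\end{proof}

In the next two lemmas we fix an iteration and condition on the past. The models $\ell_i$ are then determined for all $i\in[n]$, whether or not $i$ is sampled. For a set $S'$ of $m-1$ clients, let $\tilde x^{S'}$ be the point $\tilde x$ obtained by summing over $S'$ in place of $S$ and keeping the factor $1/m$.

\begin{lemma}[Weighted Stability]\label{lem:stab}
Under either rule, $\norm{\tilde x-\tilde x^{S\setminus\{i\}}}\le6hHp_i/m$ for every $i\in S$.
\end{lemma}

\begin{proof}
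Under the Gram rule, $\tilde x$ still solves~\eqref{eq:gramrule} if the $i$-th summand is replaced by the affine function $p_iu_i$. Deleting this term from a $(1/h)$-strongly convex objective moves the minimizer by at most $hp_i\norm{\nabla u_i}/m$, and $\norm{\nabla u_i}\le\sqrt{17}H$.

Under the loss rule, mark with a prime the quantities computed without client $i$. Deleting $i$ lowers the right side of~\eqref{eq:lossrule}, so $\tilde s'\le\tilde s$. Hence $p_j'\ge p_j$ for $j\ne i$, and~\eqref{eq:lossrule} gives $P'\le P$. In the identity
\[
\sum_{j\in S\setminus\{i\}}(p_j'-p_j)+m(P-P')=p_i ,
\]
all terms on the left are therefore nonnegative. So the two blocks of $g-g'$ have norms at most $2Hp_i/m$ and $4Hp_i/m$. The claim follows because $\tilde x=\Pi_{X_t}(y-hg)$.
\end{proof}

\begin{lemma}[One Round]\label{lem:step}
With $\xi=792\gamma H^2/(\theta m)+2\eps_1$, we have
\[
\E_t\big[R(x_t)+c\big]\le\E_t\Big[\Lambda(\tilde x)+\frac1{2h}\norm{\tilde x-y}^2\Big]+\xi .
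\]
If $m=n$, we may take $\xi=2\eps_1$.
\end{lemma}

\begin{proof}
Let $D=H\norm{\tilde w-y^w}$. From $\tilde x=\Pi_{X_t}(y-hg)$ we get
\begin{equation}\label{eq:move}
D\le hH^2P,\qquad\frac{\norm{\tilde x-y}^2}{2h}=\frac{\norm{\tilde w-y^w}^2}{2h}+8hH^2(P-1)^2 .
\end{equation}
Define
\[
\psi_i(x)=\varphi\big(u_i(x)-\chi(H\norm{w-y^w}-\nu)_+\big),\qquad
\Gamma=\frac1n\sum_{i=1}^n\psi_i(\tilde x)-\frac1m\sum_{i\in S}\psi_i(\tilde x).
\]
The functions $\psi_i$ do not depend on $S$, and they are $(6H/\theta)$-Lipschitz. By Lemma~\ref{lem:local} and the definition of $c$, we have $R(x_t)\le4H\tilde s+c+\frac1n\sum_{i=1}^n\psi_i(\tilde x)$. Therefore
\begin{equation}\label{eq:split}
R(x_t)+c-\Lambda(\tilde x)\le2c+\Gamma+\frac1m\sum_{i\in S}\Xi_i,\qquad
\Xi_i:=\psi_i(\tilde x)-\varphi(\bar u_i)-p_i\big(u_i(\tilde x)-\bar u_i\big).
\end{equation}

\para{Bounding the sampling error $\Gamma$}
If $m=n$, then $\Gamma=0$. Otherwise, draw $I$ uniformly from $S$ and $J$ uniformly from its complement, and let $S'=S\setminus\{I\}$. Then
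\[
\E_t\Gamma=\Big(1-\frac mn\Big)\E_t\big[\psi_J(\tilde x)-\psi_I(\tilde x)\big].
\]
Given $S'$, both $I$ and $J$ are uniform on $[n]\setminus S'$. So the expectation on the right vanishes if $\tilde x$ is replaced by $\tilde x^{S'}$. By Lemma~\ref{lem:stab} and $\E_tp_I=\E_tP$,
\[
\E_t\Gamma\le\frac{72hH^2}{\theta m}\E_tP\le4hH^2\,\E_t(P-1)^2+\frac{396hH^2}{\theta m}.
\]
The last step uses $72|P-1|/(\theta m)\le4(P-1)^2+324/(\theta m)^2$ and $\theta m\ge1$.

\para{Bounding the reweighting error $\Xi_i$}
Under the Gram rule, $\Xi_i=0$. Under the loss rule, let $d_i=u_i(\tilde x)-\bar u_i=\inp{\nabla\ell_i}{\tilde w-y^w}$ and $v=\min\{d_i,\nu\}$. Then $|v|\le|d_i|\le D$ and $d_i-(D-\nu)_+\le v\le d_i$. Since $\varphi$ is nondecreasing and $\log\varphi'$ is $(1/\nu)$-Lipschitz,
\[
\Xi_i\le\varphi(\bar u_i+v)-\varphi(\bar u_i)-p_iv\le p_i\nu\big(e^{v/\nu}-1-v/\nu\big)\le p_i\min\{D,D^2/\nu\}.
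\]
Here we used $e^u-1-u\le\min\{|u|,u^2\}$ for $u\le1$. If $P\ge2$, then~\eqref{eq:move} gives $PD\le hH^2P^2\le4hH^2(P-1)^2$. If $P<2$, then $PD^2/\nu\le2D^2/\nu$. In both cases,
\[
\frac1m\sum_{i\in S}\Xi_i\le\frac{2D^2}\nu+4hH^2(P-1)^2 .
\]

\para{Combining the bounds}
Under the loss rule, the last term of $c$ satisfies $(D-\nu)_+\le D^2/(4\nu)$. The total coefficient of $\norm{\tilde w-y^w}^2$ in~\eqref{eq:split} is then at most
\[
2b+\frac{5H^2}{2\nu}=\frac1{4\gamma}\le\frac1{2h}.
\]
Under the Gram rule it is only $2b$. The total coefficient of $(P-1)^2$ is at most $8hH^2$. By~\eqref{eq:move}, these terms sum to at most $\norm{\tilde x-y}^2/(2h)$. As $h\le2\gamma$, the remaining terms sum to at most $\xi$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $k=\lfloor\theta n\rfloor\ge\theta n/2$. Draw $U$ uniformly from $[0,1]$. Given $U$, draw independent signs $\sigma_1,\dots,\sigma_k$, each equal to $+1$ with probability $U$. Set $F_i(w)=G^2/\lambda+G\sigma_iw$ for $i\le k$, and $F_i=0$ for $i>k$. By~\eqref{eq:sq},
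\[
F_\theta(w)\ge\frac1{\theta n}\sum_{i\le k}F_i(w)+\frac\lambda2w^2,
\]
with equality when $|w|\le G/\lambda$. The right side is minimized at $w^\star=-\frac G{\lambda\theta n}\sum_i\sigma_i$, which lies in that interval. Hence $F_\theta(w)-\min F_\theta\ge\frac\lambda2(w-w^\star)^2$ for all $w$.

Condition on the cohorts, and let $j$ be the number of distinct clients $i\le k$ that they contain. The algorithm learns at most their $j$ signs. Under the uniform prior, the expected posterior variance of $U$ is $1/(6(j+2))$. By the law of total variance, the expected posterior variance of the sum of the unseen signs is at least $\frac23(k-j)^2/(j+2)$.

This expression is convex and decreasing in $j\in[0,k]$, and $\E j\le kmT/n\le\min\{k/2,\theta mT\}$. Jensen's inequality gives
\[
\E\big[F_\theta(\hat w)-\min F_\theta\big]\ge\frac\lambda2\Big(\frac G{\lambda\theta n}\Big)^2\cdot\frac23\cdot\frac{k^2/4}{\theta mT+2}\ge\frac{G^2}{144\,\lambda\theta mT}.
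\]
Some choice of the signs attains at least this average.
\end{proof}

For the other two parts, let $E_t\subset\R^d$ be the span of the first $t$ coordinate vectors. Define the \emph{links} $r_j(w)=(w_{j-1}-w_j)/\sqrt2$ for $j=1,\dots,d$. Here $w_1,\dots,w_d$ are the coordinates of $w$, and $w_0$ is a constant chosen below.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $d=2T$ and $L_0=\min\{L,\lambda T^2\}$. Define $\omega,A>0$ and a point $w^\star$ by
\[
\sinh\frac\omega2=\sqrt{\frac\lambda{L_0}},\qquad A^2=\frac{G^2e^{-4\omega T}}{\lambda L_0T},\qquad w_j^\star=A\cosh\big(\omega(d+\tfrac12-j)\big).
\]
Let the constant $w_0$ be given by the last formula with $j=0$.

Let $\mathrm{hub}(v)$ equal $L_0\norm v^2/2$ if $\norm v\le G/L_0$, and $G\norm v-G^2/(2L_0)$ otherwise. Half of the clients have the loss $\mathrm{hub}((r_j(w))_{j\text{ odd}})$, and the others have $\mathrm{hub}((r_j(w))_{j\text{ even}})$. Subtract constants so that every loss vanishes at $w^\star$. Links of equal parity have orthogonal gradients of norm at most $1$, so the losses are convex, $G$-Lipschitz and $L$-smooth.

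We have
\[
w^\star_{j-1}-w^\star_j=2A\sinh(\omega/2)\sinh\big(\omega(d+1-j)\big)\in\big[0,\,A\sqrt{\lambda/L_0}\,e^{2\omega T}\big].
\]
So at $w^\star$ both link vectors have squared norm at most $G^2/(2L_0^2)$. Near $w^\star$, the regularized average loss therefore equals $\frac{L_0}8\sum_j(w_{j-1}-w_j)^2+\frac\lambda2\norm w^2$ plus a constant. Its stationarity conditions are
\[
\frac{L_0}4(2w_j-w_{j-1}-w_{j+1})+\lambda w_j=0\quad(1\le j\le d),\qquad w_{d+1}:=w_d,
\]
and $w^\star$ satisfies them by the choice of $\omega$. The superquantile dominates the average, with equality at $w^\star$. Hence $F_\theta(w)-\min F_\theta\ge\frac\lambda2\norm{w-w^\star}^2$ for all $w$.

Suppose that all gradients computed before round $t$ lie in $E_{t-1}$. A client holding link $t$ has its gradient in $E_t$ at every point of $E_t$. Any other client has its gradient in $E_{t-1}$ at every point of $E_{t-1}$. So all gradients of round $t$ lie in $E_t$, and by induction $\hat w\in E_T$. Since $w_j^\star\ge A$, the error is at least
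\[
\frac{\lambda TA^2}2=\frac{G^2e^{-4\omega T}}{2L_0}\ge\frac{G^2e^{-4\omega T}}{2\lambda T^2}.
\]
Finally, $\omega\le2\sqrt{\lambda/L_0}\le2/T+2\sqrt{2/\kappa}$, so $4\omega T\le8+12T/\sqrt\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $d=T+1$ and $w_0=G/(\sqrt2\lambda d^2)$. Give each of the $2d$ losses $\pm Gr_j(w)$ to $n/(2d)$ clients.

Suppose that $V_{t-1}\subset E_{t-1}$. For $j>t$, the losses $\pm Gr_j$ both vanish on $V_{t-1}$. They receive equal coefficients, so their gradients cancel in the aggregate. All other gradients lie in $E_t$, and hence $V_t\subset E_t$. By induction, $\hat w_d=0$.

Since $\theta\le\frac12$, we have $\sq_\theta\ge\sq_{1/2}$, and so
\[
F_\theta(\hat w)\ge\frac Gd\sum_{j=1}^d|r_j(\hat w)|\ge\frac{Gw_0}{\sqrt2\,d}=\frac{G^2}{2\lambda d^3}.
\]
At the point $(w_0,\dots,w_0)$ all losses vanish, and $F_\theta=\lambda dw_0^2/2=G^2/(4\lambda d^3)$. Subtracting gives the claim.
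\end{proof}

\end{document}
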